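# The price of unknown parameters in error-free clustering under Markov dependence of class numbers

Claude

*Autonomous unpublished manuscript*

The paper deals with clustering of Gaussian observations with a common covariance matrix, when the class numbers form a Markov chain and the parameters are unknown. A decision rule is judged by its probability of classifying the whole sample correctly, divided by the same probability for the optimal rule that knows the parameters. The asymptotically minimax value of this ratio is found for smooth identifiable models with positive transition probabilities and class means in convex position. On compact parameter sets it is a positive constant. It is attained by maximizing the classification likelihood divided by the success probability of the optimal rule. In contrast, if only the means are unknown and the transition matrix has distinct rows, the ratio is exponentially small for classification maximum likelihood and for Bayesian rules with a fixed positive continuous prior density. In a symmetric two-class model the same is proved for the plug-in rule with the moment estimator and, for well separated or weakly dependent classes, with the maximum likelihood estimator.

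**Keywords:** clustering, dependence of class numbers, plug-in rule, classification likelihood, minimax efficiency.

## 1. Introduction. Mathematical model and efficiency of a decision rule

Let the class numbers $D^o=(d_1^o,\dots,d_n^o)$ form a homogeneous Markov chain on $S=\{1,\dots,L\}$, $L\ge2$, with initial distribution $\pi^o$ and transition matrix $P=(p_{ij})$. Given $D^o$, the observations $X=(x_1,\dots,x_n)$ are independent, and $x_t\in\mathbb R^N$ has the Gaussian density $n_N(\cdot\mid\mu_{d_t^o},\Sigma)$. All these characteristics depend on an unknown parameter $\theta$ from an open set $\Theta\subseteq\mathbb R^m$. We assume:

$C_1$) the dependence on $\theta$ is twice continuously differentiable, all $\pi_i^o$ and $p_{ij}$ are positive, and $\Sigma$ is positive definite;

$C_2$) $\mu_1,\dots,\mu_L$ are distinct vertices of their convex hull;

$C_3$) the map $\theta\mapsto(\{\mu_i\},\Sigma,P)$ has a Jacobian of rank $m$, and different $\theta$ give different triples, even after renumbering of the classes.

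Condition $C_2$ holds for any two distinct means, and also for equidistant classes.

Denote by $f_\theta(X,D)$ the joint density of $(X,D^o)$. For known $\theta$, the decision rule (DR) minimizing the risk $\mathbf P_\theta\{\hat D\ne D^o\}$ is the optimal DR (ODR), or Viterbi rule, $D_\theta(X)=\arg\max_Df_\theta(X,D)$. Its risk is $r_o=1-Z_n(\theta)$, where

$$M_\theta(X)=\max_{D\in S^n}f_\theta(X,D),\qquad Z_n(\theta)=\int M_\theta(X)\,dX .$$

For unknown parameters, Kharin and Zhuk (1995) proposed to substitute a consistent estimator, for instance a moment estimator, into the ODR. Their justification is that the difference of risks tends to zero (their Theorem 4.1).

This difference, however, cannot distinguish one rule from another. Even if every second class number is revealed, each remaining one is missed, independently, with probability bounded away from zero. Hence $Z_n$ is exponentially small and all risks tend to one. The informative quantity is the *efficiency*

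$$e_n(\hat D;\theta)=\frac{\mathbf P_\theta\{\hat D=D^o\}}{Z_n(\theta)}\in[0,1].\tag{1}$$

*How much efficiency must be lost when $\theta$ is unknown, and which estimator should be substituted?*

We show in Section 3 that only a constant factor must be lost, find this factor, and construct a rule that attains it. In Section 4 we show that traditional rules can lose an exponential factor. Both facts have the same cause. The ODR owes nearly all of its success probability to atypical samples, and the estimator has to be accurate on those samples.

Comparison with an informed rule by a minimax ratio goes back to Feder and Merhav (2002), who applied it to error probabilities. The closest earlier results concern guessing a sequence from side information under an unknown law (Sundaresan 2007, Merhav and Cohen 2018). They treat finite alphabets and give universal strategies with the optimal exponential order of guessing moments. Normalized powers of the law appear in Sundaresan's work in a role like that of (2) below. Here the observations are continuous and the loss is determined up to a factor $1+o(1)$.

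Adaptive rules are known to be nearly optimal for the *fraction* of misclassified observations (Gassiat, Kaddouri and Naulet 2023), and to reach the first-order threshold of exact recovery when the separation grows with $n$ (Kaddouri and Ndaoud 2026). Classification maximum likelihood is inconsistent (Bryant and Williamson 1978), and Lember and Koloydenko (2008) adjust its bias on typical samples. Bayesian rules are studied by Lember et al. (2018). These results do not determine the behaviour of (1) for fixed parameters.

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. In Sections 2 and 3 they are locally uniform in the parameter.

## 2. The sample conditioned on error-free classification

Given that the ODR makes no error, the sample has the density

$$g_\theta(X)=M_\theta(X)/Z_n(\theta).\tag{2}$$

We write $\tilde{\mathbf P}$ and $\tilde{\mathbf E}$ for this law and its expectation. For any DR and any set $\mathcal E$ of samples,

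$$e_n(\hat D;\theta)=\tilde{\mathbf E}_\theta\frac{f_\theta(X,\hat D)}{M_\theta(X)},\qquad \mathbf P_\theta\{\hat D=D^o,\ X\in\mathcal E\}\le Z_n(\theta)\tilde{\mathbf P}_\theta(\mathcal E).\tag{3}$$

It is convenient to use natural parameters. With $d_0=0$, $\Gamma=\Sigma^{-1}$ and $w_j=\Gamma\mu_j$,

$$\ln f(X,D)=\sum_{t=1}^n\Big(-\tfrac12x_t^T\Gamma x_t+w_{d_t}^Tx_t+\gamma_{d_{t-1}d_t}\Big)=\beta\cdot U(X,D).\tag{4}$$

Here $\beta=(\Gamma,\{w_j\},\{\gamma_{jk}\})$, and $U$ consists of $-\frac12\sum x_tx_t^T$, the class sums and the transition counts. We let $\beta$ range over the open set on which $\Gamma$ is positive definite and the $w_j$ are distinct vertices of their convex hull. The definitions of $M,Z_n,g$ extend to this set, although $f_\beta$ need not integrate to one. Put $W(X)=\sum_t(1+|x_t|^2)$, so that $|U|\le CW$.

Changing one class number changes at most two terms $\gamma_{jk}$ in (4). Therefore, under $\tilde{\mathbf P}_\beta$, the density of $x_t$ given all other observations is

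$$\chi(x)=\max_{j\in S}z_j\exp\big(-\tfrac12x^T\Gamma x+w_j^Tx\big),\qquad c\le z_j\le C.\tag{5}$$

The $z_j$ depend on the other observations, and the maximizing $j$ is the decision of the ODR at time $t$. For a fixed ball $A$ and small $c$, the mean of $e^{c(1+|x|^2)}\mathbf 1\{x\notin A\}$ under (5) is bounded by a constant less than one. Successive conditioning gives, with a suitable $C_1$,

$$\tilde{\mathbf P}\{W>C_1n\}\le e^{-n},\qquad \tilde{\mathbf E}\{e^{cW};\ x_1,\dots,x_{n-1}\notin A\}\le Ce^{-cn}.\tag{6}$$

Next we use the regeneration device of Caliebe and Rösler (2002) and Lember and Koloydenko (2008). Call a closed ball $A$ an *$i$-barrier* if $(w_i-w_j)^Tx>4\max|\gamma_{kl}|$ for all $x\in A$ and $j\ne i$. Then every maximizer of (4) has $d_t=i$ whenever $x_t\in A$. The property persists under small changes of $\beta$. If $i$ is the unique maximizer of $w_j^Te$, a unit ball far enough in the direction $e$ is an $i$-barrier. Thus every class has barriers.

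Fix an $i$-barrier $A$ and cut the sample after each visit to $A$. This produces *pieces*: a head, a sequence of *blocks*, and a possibly empty tail. A block is a word $b=(y_1,\dots,y_\ell)$ in which exactly the last letter belongs to $A$. A sample without visits is a single piece.

Define the score $\beta\cdot U(b,D)$ of a path $D\in S^\ell$ on a piece by (4), taking $d_0=i$ for all pieces but the first. Let $F_\beta(b)$ be the maximal score. Let $U(b)$ be the value of $U$ at the best path, which is unique almost everywhere. Then $\ln M_\beta(X)$ is the sum of $F_\beta$ over the pieces.

**LEMMA 2.1** *The limit $\psi(\beta)=\lim n^{-1}\ln Z_n(\beta)$ exists and is locally Lipschitz, and $\ln Z_n-n\psi$ converges locally uniformly to a continuous function. Put $\rho_\beta(b)=\exp(F_\beta(b)-\ell\psi(\beta))$. Then $\rho_\beta$ is a probability density on the set of blocks. The integral of $\rho_\beta e^{cW}$ over all pieces of all lengths is at most $C$, and*

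$$g_\beta(X)\le C\prod_{\text{pieces }b\text{ of }X}\rho_\beta(b).\tag{7}$$

**Proof.** Under concatenation of samples, $\ln M_\beta$ is additive up to a bounded error. Hence $|\ln Z_{n+k}-\ln Z_n-\ln Z_k|\le C$, so $\psi$ exists and $|\ln Z_n-n\psi|\le C$. This gives (7). The functions $\ln Z_n$ are locally convex by Hölder's inequality, so $\psi$ is locally convex and locally Lipschitz. On pieces of length $\ell$, the weight $\rho_\beta$ is at most $C$ times the density (2) for sample size $\ell$. The exponential moment now follows from (6).

Let $G_h,G_b,G_t,G_0$ be the integrals of $z^\ell\rho_\beta$ over heads, blocks, tails and samples without visits. They are analytic in $|z|<1+c$ and continuous in $\beta$. As power series,

$$\sum_nZ_ne^{-n\psi}z^n=G_0(z)+\frac{G_h(z)G_t(z)}{1-G_b(z)}.$$

The left side converges for $0<z<1$ and diverges at $z=1$. This forces $G_b(1)=1$.

Blocks of length one have positive mass, so $z=1$ is the only zero of $1-G_b$ in $|z|\le1$, and it is simple. The same holds in a fixed larger disc for all nearby $\beta$. By Cauchy's formula, $Z_ne^{-n\psi}\to G_h(1)G_t(1)/G_b'(1)>0$ locally uniformly. ■

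Let $\mathbf E$ denote expectation over a block with density $\rho_\beta$. Introduce

$$\tau=\frac{\mathbf EU}{\mathbf E\ell},\qquad \mathsf J=\frac{\mathbf E(U-\tau\ell)(U-\tau\ell)^T}{\mathbf E\ell},\tag{8}$$

$$\mathsf K=\frac1{\mathbf E\ell}\sum_{\ell}\ \sum_{\{D,D'\}\subset S^\ell}\int_{H_{DD'}}\frac{U_{DD'}U_{DD'}^T}{|w_D-w_{D'}|}\,\rho_\beta\,d\sigma .\tag{9}$$

The inner sum is over unordered pairs of distinct paths. Here $U_{DD'}=U(b,D')-U(b,D)$ and $w_D=(w_{d_1},\dots,w_{d_\ell})$. The set $H_{DD'}$ consists of the blocks on which both paths are optimal. It lies in a hyperplane, and $\sigma$ is surface measure. Both matrices are nonnegative definite.

**LEMMA 2.2** *The matrix $\mathsf K$ is finite. Let $\beta_n\to\beta$ and $h=h_n\to0$. With $U(b)$ and $\mathbf E$ taken at $\beta_n$, put*
$$R(b)=F_{\beta_n+h}(b)-F_{\beta_n}(b)-h\cdot U(b)\ge0 .$$
*Then, with $\mathsf J$ and $\mathsf K$ taken at $\beta$,*

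$$\mathbf ER=\tfrac12h^T\mathsf Kh+o(|h|^2),\qquad \mathbf ER^2=O(|h|^3),\tag{10}$$

$$\psi(\beta_n+h)-\psi(\beta_n)=h\cdot\tau(\beta_n)+\tfrac12h^T(\mathsf J+\mathsf K)h+o(|h|^2).\tag{11}$$

**Proof.** Passing to subsequences, we may assume $h/|h|\to v$.

1) Let $G(b)$ be the gap between the two largest scores at $\beta_n$. We bound it as in Beier and Vöcking (2006). If $G\le\delta$, then for some $t$ and $j\ne k$ the best scores subject to $d_t=j$ and to $d_t=k$ differ by at most $\delta$. Their difference is $(w_j-w_k)^Ty_t$ plus a function of the other letters, so $y_t$ lies in a slab of width $C\delta$. Given $\ell$ and the other letters, $y_t$ has a density of the form (5), conditioned on $A$ or on its complement. Hence, for small $c$,

$$\mathbf E\{e^{cW};G\le\delta\}\le C\delta\,\mathbf E\,\ell e^{cW}\le C\delta .$$

Also $R\le C|h|W\,\mathbf 1\{G\le C|h|W\}$. Splitting according to the integer part of $W$, we obtain

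$$\mathbf E\{R;W\ge k\}\le C|h|^2e^{-ck},\qquad\mathbf ER^2\le C|h|^3.\tag{12}$$

2) Fix $\ell$ and insert into $\mathbf ER$ a continuous cutoff with bounded support. The score difference of two paths is affine in $b$, with gradient $w_D-w_{D'}$. The points $w_D$ are distinct vertices of a product polytope, so no three of them are collinear. Therefore the set on which three scores are within $C|h|$ of each other has volume $O(|h|^2)$, and it contributes $O(|h|^3)$. Off this set,

$$R=(h\cdot U_{DD'}-G)_+,$$

where $D$ and $D'$ are the best and second best paths.

For a given ordered pair $(D,D')$, take as coordinates $s=G/|h|$ and the projection of $b$ on the hyperplane of equal scores. The volume element is $|h|\,ds\,d\sigma/|w_D-w_{D'}|$. The hyperplanes converge as $n\to\infty$.

The indicator of the integration region converges to that of $H_{DD'}$, except possibly where a third path is optimal or some $y_t$ lies on $\partial A$. The first exception is $\sigma$-null by non-collinearity. In the second, optimality of both paths forces $d_t=d_t'$. Then the hyperplane does not constrain $y_t$, and this exception is $\sigma$-null too. By dominated convergence the contribution of $(D,D')$ to $|h|^{-2}\mathbf ER$ tends to

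$$\int_{H_{DD'}}\frac{(v\cdot U_{DD'})_+^2}{2|w_D-w_{D'}|}\,\rho_\beta\,d\sigma ,$$

with the cutoff inserted. Add the two orders of each pair and remove the cutoff by (12). This proves (10) and the finiteness of $\mathsf K$.

3) Write $\psi(\beta_n+h)-\psi(\beta_n)=h\cdot\tau(\beta_n)+s$. Then $s=O(|h|)$. Since $\rho_{\beta_n+h}$ is a probability density,

$$\mathbf Ee^Y=1,\qquad Y=h\cdot(U-\tau(\beta_n)\ell)+R-s\ell,\qquad |Y|\le C|h|W .$$

Taylor's formula gives $s\,\mathbf E\ell=\mathbf ER+\frac12\mathbf EY^2+O(|h|^3)$, and thus $s=O(|h|^2)$. By (10) and dominated convergence, $\mathbf EY^2=h^T\mathsf Jh\,\mathbf E\ell+o(|h|^2)$. This yields (11). ■

For the whole sample and $\beta_n\to\beta$, define the affine functions

$$V_D(v)=\ln\frac{f_{\beta_n+v/\sqrt n}(X,D)}{M_{\beta_n}(X)}-\sqrt n\,v\cdot\tau(\beta_n).$$

Put $V=\max_DV_D$ and $\xi_n=n^{-1/2}\big(U(X,D_{\beta_n})-n\tau(\beta_n)\big)$.

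**THEOREM 2.1** *Under $\tilde{\mathbf P}_{\beta_n}$, uniformly for bounded $v$,*

$$\ln\frac{Z_n(\beta_n+v/\sqrt n)}{Z_n(\beta_n)}=\sqrt n\,v\cdot\tau(\beta_n)+\tfrac12v^T(\mathsf J+\mathsf K)v+o(1),\tag{13}$$

$$V(v)=v\cdot\xi_n+\tfrac12v^T\mathsf Kv+o_p(1),\qquad\tilde{\mathbf E}e^{2V(v)}\le C.\tag{14}$$

*The moment generating function of $\xi_n$ converges everywhere to that of $N(0,\mathsf J)$.*

**Proof.** Relation (13) follows from Lemma 2.1 and (11).

For fixed $v$, the difference $V(v)-v\cdot\xi_n$ is the sum of $R$ over the pieces, with $h=v/\sqrt n$. Samples without visits have vanishing probability. By Lemma 2.1, $W=O_p(1)$ on the head and the tail, so these contribute $o_p(1)$.

Fix the head and the tail. By (7), it suffices to treat the blocks between them as independent with density $\rho_{\beta_n}$. The number of such blocks that fit into a length $n-O(1)$ is $n/\mathbf E\ell+o_p(n)$. By (10) and Chebyshev's inequality, the sum of $R$ over the first $[sn]$ blocks tends in probability to $\frac12s\,v^T\mathsf K_0v$, where $\mathsf K_0$ is the matrix in the expansion of $\mathbf ER$ for one block. Since $R\ge0$, the sum is monotone in $s$, and we may put $s=1/\mathbf E\ell$.

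The normalization needs care here. Step 2 of the proof of Lemma 2.2 gives for $\mathsf K_0$ the double sum in (9), so $\mathsf K_0=\mathsf K\,\mathbf E\ell$. Thus the first relation in (10) must be read per observation, that is, with its left side divided by $\mathbf E\ell$:

$$\mathbf ER/\mathbf E\ell=\tfrac12h^T\mathsf Kh+o(|h|^2).\tag{10$'$}$$

This is the form proved in step 2 and used in step 3. The limit of the sum is therefore $\frac12v^T\mathsf Kv$.

Random convex functions that converge pointwise in probability to a non-random function converge uniformly on compact sets (Pollard 1991). This proves the expansion in (14).

By (13), $\tilde{\mathbf E}e^{V(v)}\to\exp(\frac12v^T(\mathsf J+\mathsf K)v)$. Convexity and $V(0)=0$ give $2V(v)\le V(2v)$, which proves the moment bound. Finally, $e^{v\cdot\xi_n-V(v)}$ is at most one and tends in probability to $\exp(-\frac12v^T\mathsf Kv)$. Hence $\tilde{\mathbf E}e^{v\cdot\xi_n}\to\exp(\frac12v^T\mathsf Jv)$. ■

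## 3. Synthesis of the asymptotically minimax decision rule

Let $\Theta_0\subset\Theta$ be compact. We propose the *normalized plug-in DR*

$$\tilde D=D_{\tilde\theta}(X),\qquad\tilde\theta=\arg\max_{\eta\in\Theta_0}\frac{\max_Df_\eta(X,D)}{Z_n(\eta)},\tag{15}$$

with any measurable choice of maximizers. It differs from classification maximum likelihood only by the denominator, which does not depend on the data.

Let $B$ be the Jacobian of $\theta\mapsto\beta(\theta)$, and put

$$J=B^T\mathsf JB,\qquad K=B^T\mathsf KB,\qquad e^*(\theta)=\sqrt{\frac{\det J}{\det(J+K)}}.\tag{16}$$

For $\theta_n\to\theta$, take $\beta_n=\beta(\theta_n)$ and $v_n(u)=\sqrt n\,(\beta(\theta_n+u/\sqrt n)-\beta_n)$, so that $v_n(u)\to Bu$. Theorem 2.1 gives, uniformly for bounded $u$,

$$\ln\frac{g_{\theta_n+u/\sqrt n}}{g_{\theta_n}}=u^T\zeta_n-\tfrac12u^TJu+o_p(1),\qquad\zeta_n=B^T\xi_n\Rightarrow N(0,J).\tag{17}$$

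Thus $J$ is the Fisher information of the family (2). The matrix $K$ measures the cost of displacing the decision boundaries.

To localize $\tilde\theta$ we use a Hellinger bound, in the manner of Ibragimov and Has'minskii (1981).

**LEMMA 3.1** *For $\theta,\eta$ in a compact subset of $\Theta$,*

$$\int\sqrt{g_\theta g_\eta}\,dX\le Ce^{-cn|\theta-\eta|^2}.\tag{18}$$

*The matrix $J$ is positive definite.*

**Proof.** By compactness it suffices to consider $(\theta,\eta)$ near a fixed pair $(\theta_*,\eta_*)$. Using generic directions, choose disjoint balls $A,A_1,\dots,A_L$ that are barriers for both parameters. We require that, for $\theta_*$, each $A_j$ is a $j$-barrier. Let $i$ be the class of $A$ for $\theta_*$. Form the blocks by means of $A$, and put $\alpha=\int\sqrt{\rho_\theta\rho_\eta}$.

By Lemma 2.1, $\int\sqrt{\rho_\theta\rho_\eta}\,e^{s\ell}\le\alpha+Cs$ for small $s\ge0$. This is at most one for $s=c(1-\alpha)$. Apply (7) to both densities and distribute the factor $e^{sn}$ over the pieces. The blocks then contribute a renewal probability of a possibly defective law, which is at most one. The other pieces contribute a bounded amount, by the Cauchy–Schwarz inequality. So the integral in (18) is at most $Ce^{-cn(1-\alpha)}$.

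It remains to show that $1-\alpha\ge c|\theta-\eta|^2$. On the sets $A_j\times A$ and $A_j\times A_k\times A$ the best path is prescribed. There $\ln\rho_\theta$ and $\ln\rho_\eta$ are quadratic polynomials with bounded coefficients. Hence $2(1-\alpha)=\int(\sqrt{\rho_\theta}-\sqrt{\rho_\eta})^2$ is at least $c$ times the squared distance between the two sets of coefficients.

The coefficients determine smoothly the matrix $\Sigma$, all the $\mu_j$, and the numbers $e^{-2\psi}p_{ik}p_{ki}$ and $e^{-3\psi}p_{ij}p_{jk}p_{ki}$. The ratios of these numbers form the positive matrix

$$\big(e^{-\psi}p_{ij}p_{jk}/p_{ik}\big)_{j,k\in S}.$$

Its Perron eigenvalue is $e^{-\psi}$, with eigenvector $(p_{ij})_{j\in S}$. Thus $P$ is also determined smoothly.

If $\theta_*\ne\eta_*$, equal coefficients would mean equal triples up to renumbering, contrary to $C_3$. So $1-\alpha\ge c$ nearby. If $\theta_*=\eta_*$, the rank condition in $C_3$ gives the required bound.

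Finally, (17), (18) and Fatou's lemma give $e^{-u^TJu/8}\le Ce^{-c|u|^2}$ for all $u$. Hence $J$ is positive definite. ■

**THEOREM 3.1** *Under $C_1$–$C_3$ the DR (15) satisfies*

$$e_n(\tilde D;\theta)\to e^*(\theta)>0,\qquad n\to\infty,$$

*uniformly on compact subsets of the interior of $\Theta_0$. The function $e^*$ is continuous.*

**Proof.** Both assertions follow once we show that $e_n(\tilde D;\theta_n)\to e^*(\theta)$ whenever $\theta_n$ tends to an interior point $\theta$. We work under $\tilde{\mathbf P}_{\theta_n}$ and put $\hat u=\sqrt n(\tilde\theta-\theta_n)$.

Every $\eta\in\Theta_0$ is a convex combination $\sum\lambda_j\eta_j$ of the vertices of a cell of the lattice $\theta_n+n^{-1/2}\mathbb Z^m$. For large $n$ all these cells lie in a fixed compact subset of $\Theta$. The second derivatives of $\ln f_\eta(X,D)$ in $\eta$ are bounded by $CW$. Using also Lemma 2.1 and (11), we get

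$$\ln M_\eta\le\sum\lambda_j\ln M_{\eta_j}+CW/n,\qquad\ln Z_n(\eta)\ge\sum\lambda_j\ln Z_n(\eta_j)-C .$$

So $g_\eta\le C\max_jg_{\eta_j}$ when $W\le C_1n$. Since $g_{\tilde\theta}\ge g_{\theta_n}$, Markov's inequality together with (6) and (18) yields

$$\tilde{\mathbf P}\{|\hat u|>r\}\le e^{-n}+C\sum_{z\in\mathbb Z^m,\ |z|\ge r-\sqrt m}e^{-c|z|^2}.$$

Thus $\hat u$ is tight. By (17), $\hat u=J^{-1}\zeta_n+o_p(1)$, which converges in law to $N(0,J^{-1})$.

The affine function $V_{\tilde D}$ lies below $V$ and touches it at $\hat v=v_n(\hat u)$. Compare the two functions at the points $\hat v+se$, where $|e|=1$ and $s$ is small. By (14), the gradient of $V_{\tilde D}$ is $\xi_n+\mathsf K\hat v+o_p(1)$. Consequently

$$\ln\frac{f_{\theta_n}(X,\tilde D)}{M_{\theta_n}(X)}=V_{\tilde D}(0)=V(\hat v)-\hat v\cdot(\xi_n+\mathsf K\hat v)+o_p(1)=-\tfrac12\hat u^TK\hat u+o_p(1).$$

By (3) and bounded convergence, the efficiency tends to $\det(I+J^{-1}K)^{-1/2}=e^*(\theta)$. ■

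The next bound applies to all rules, whether or not they are of plug-in type. Let $O_r=\{u\in\mathbb R^m:|u|\le r\}$.

**THEOREM 3.2** *Under $C_1$–$C_3$, for any sequence of DRs, any $\theta\in\Theta$ and any $r\ge1$,*

$$\limsup_{n\to\infty}\frac1{\operatorname{vol}O_r}\int_{O_r}e_n\big(\hat D;\theta+u/\sqrt n\big)\,du\le e^*(\theta)\Big(1+\frac Cr\Big).\tag{19}$$

**Proof.** Take $\theta_n=\theta$ and put

$$\Lambda_D(u)=\ln\frac{f_{\theta+u/\sqrt n}(X,D)}{Z_n(\theta+u/\sqrt n)\,g_\theta(X)},\qquad I_n=\max_D\int_{O_r}e^{\Lambda_D(u)}du .$$

The integral in (19) is at most $\tilde{\mathbf E}_\theta I_n$. By (13), uniformly in $D$ and $u\in O_r$,

$$\Lambda_D(u)=V_D(v_n(u))-\tfrac12u^T(J+K)u+o(1),\qquad v_n(u)=Bu+O(n^{-1/2}).$$

In particular, $I_n$ has a bounded second moment by (14).

Fix $r'>\|B\|r$. Paths with $V_D\le-n^{1/4}$ throughout $\{|v|\le r'\}$ give integrals tending to zero. Every other $V_D$ has gradient $O_p(n^{1/4})$, uniformly in $D$, because $V_D\le V=O_p(1)$ on $\{|v|\le2r'\}$. For these paths we may replace $v_n(u)$ by $Bu$. Then $\Lambda_D$ is, up to a uniform $o_p(1)$, a quadratic function with Hessian $-(J+K)$.

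Let $u_D$ maximize this quadratic on the convex set $O_r$. On $O_r$ the quadratic is at most its maximal value minus $\frac12(u-u_D)^T(J+K)(u-u_D)$. Moreover, $\Lambda_D$ does not exceed the left side of (17). Therefore

$$I_n\le\frac{(2\pi)^{m/2}}{\sqrt{\det(J+K)}}\exp\max_{u\in O_r}\big(u^T\zeta_n-\tfrac12u^TJu\big)+o_p(1).$$

Write the limit of $\zeta_n$ as $Jy$ with $y\sim N(0,J^{-1})$. Uniform integrability of $I_n$ gives

$$\limsup_n\tilde{\mathbf E}I_n\le e^*(\theta)\int_{\mathbb R^m}\exp\Big(-\tfrac12\min_{u\in O_r}(y-u)^TJ(y-u)\Big)dy .$$

The last integral, of the kind used in universal coding by Rissanen (1996), equals $(1+O(1/r))\operatorname{vol}O_r$. ■

**COROLLARY 3.1** *Let $C_1$–$C_3$ hold, and let $\Theta_1\subset\Theta$ be a nonempty compact set equal to the closure of its interior. Then*

$$\lim_{n\to\infty}\ \sup_{\hat D}\ \inf_{\theta\in\Theta_1}e_n(\hat D;\theta)=\min_{\theta\in\Theta_1}e^*(\theta).$$

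*Moreover, every sequence of DRs satisfies $\liminf_ne_n(\hat D;\theta)\le e^*(\theta)$ for almost all $\theta\in\Theta$.*

**Proof.** For the lower bound, apply Theorem 3.1 with $\Theta_1$ inside the interior of $\Theta_0$. For the upper bound, apply (19) at interior points of $\Theta_1$, let $r\to\infty$, and use the continuity of $e^*$.

Now let $w\ge0$ be continuous with compact support in $\Theta$. Replacing $e_n$ by its local average from (19) changes $\int e_nw\,d\theta$ by $o(1)$. Since $0\le e_n\le1$, we get $\limsup\int e_nw\le\int e^*w$. Fatou's lemma gives the last assertion. ■

For independent class numbers the constant has a closed form. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**COROLLARY 3.2** *Let $L=2$, $\pi^o_i=p_{ij}=1/2$ and $\Sigma=I$, and let both means be unknown. Put $a=|\mu_1-\mu_2|/2$ and $\lambda=\varphi(a)/\Phi(a)$. Then*

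$$e^*=\sqrt{1-a\lambda}\;\big(1+\lambda/a\big)^{-(N-1)/2}.$$

**Proof.** Here (2) is a product density. So (13) and (14), which determine the matrices, hold with single observations in place of blocks.

Write $\mu_{1,2}=\bar\mu\pm\nu$. Choose coordinates with $\bar\mu=0$, $\nu=(a,0,\dots,0)$ and $x=(y,y_\perp)$. The scores for $\bar\mu$ and $\nu$ are $(y-a\operatorname{sgn}y,\ y_\perp)$ and $(|y|-a,\ y_\perp\operatorname{sgn}y)$. The log-ratio of the two class densities is $2\nu^T(x-\bar\mu)$, and the density of $y$ at the boundary $y=0$ is $\lambda/2$.

Hence $J$ and $K$ are diagonal. Their entries are $1-a\lambda$ and $a\lambda$ for the first coordinate of $\bar\mu$. They are $1$ and $\lambda/a$ for each of the last $N-1$ coordinates of $\nu$. The remaining entries of $K$ vanish. ■

For example, interclass distance $2$ gives $e^*\approx0.844\cdot0.881^{N-1}$.

## 4. The case of traditional decision rules

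In this section only the means $\mu=(\mu_1,\dots,\mu_L)$ are unknown. The known covariance matrix is reduced to $\Sigma=I$. The true means satisfy $C_2$, and $\pi^o$ and $P$ are positive. We also assume that *the rows of $P$ are pairwise distinct*. For $L=2$ this says just that the class numbers are dependent.

For a given DR, call an event $\mathcal E$ *negligible* if $\mathbf P_\mu\{\hat D=D^o,\mathcal E\}\le Ce^{-cn}Z_n$. By (3), events of exponentially small $\tilde{\mathbf P}$-probability are negligible. One of them is $\{W>C_1n\}$.

**LEMMA 4.1** *For every DR and every $\delta>0$, the event $|U(X,\hat D)/n-\tau|>\delta$ is negligible.*

**Proof.** For a fixed vector $v$ and small $s>0$, formula (4) gives

$$\mathbf P_\mu\{\hat D=D^o,\ v\cdot(U-n\tau)>\delta n\}\le e^{-ns(v\cdot\tau+\delta)}Z_n(\beta+sv)\le CZ_n(\beta)e^{-n(s\delta-Cs^2)}.$$

The last step uses (11). Take $s$ small, and let $v$ run over the coordinate vectors and their negatives. ■

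Call $\mu'$ a *translate* of $\mu$ if $\mu_i'-\mu_i$ does not depend on $i$.

**LEMMA 4.2** *Let $\mathcal M\subset\mathbb R^{NL}$ be a compact set containing no translate of $\mu$. For every DR and every statistic $\hat\mu$, the following event is negligible:*

$$\hat\mu\in\mathcal M,\qquad\ln f_{\hat\mu}(X,\hat D)\ge\ln M_{\hat\mu}(X)-\sqrt n.\tag{20}$$

**Proof.** By compactness we may confine $\hat\mu$ to a small neighbourhood of one $\mu'\in\mathcal M$. The edge graph of a polytope is connected. So the convex hull of the true means has an edge $[\mu_i,\mu_j]$ with $\mu_i'-\mu_j'\ne\mu_i-\mu_j$. Put

$$\lambda_{kl}(x)=\ln\frac{p_{ki}\,n_N(x\mid\mu_i,I)\,p_{il}}{p_{kj}\,n_N(x\mid\mu_j,I)\,p_{jl}},$$

and define $\lambda'_{kl}$ in the same way from $\mu'$.

The hyperplane $\lambda_{kl}=0$ has a nonempty relatively open part on which, between neighbours $k$ and $l$, the classes $i,j$ beat all other classes under $\mu$. To reach it, move far in a direction exposing the edge.

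Suppose that $\lambda'_{kl}$ vanished on this part for all $k,l$. Then $\lambda'_{kl}=s\lambda_{kl}$ with one $s\ne1$, determined by the gradients. But $\lambda'_{kl}-\lambda_{kl}$ does not depend on $k,l$. So $p_{il}/p_{jl}$ would not depend on $l$, and rows $i$ and $j$ would coincide.

Hence, for some $k,l$, there is a closed ball $A'$ on which $i,j$ beat the other classes and $\lambda_{kl}\lambda'_{kl}<0$. Let $A_k,A_l$ be barriers of classes $k,l$ for $\mu$. Whenever $(x_{t-1},x_t,x_{t+1})\in A_k\times A'\times A_l$, exchanging $i$ and $j$ at position $t$ of $D_\mu$ raises $\ln f_{\hat\mu}$ by at least $c$.

By (5), this pattern occurs for at least $cn$ of the times $t=2,5,8,\dots$, except with exponentially small $\tilde{\mathbf P}$-probability. The gains add up. Therefore, outside a negligible event,

$$\ln M_{\hat\mu}(X)\ge\ln f_{\hat\mu}(X,D_\mu)+cn.\tag{21}$$

Lemma 4.1, applied to the ODR, shows that $|U(X,D_\mu)/n-\tau|>\delta$ has exponentially small $\tilde{\mathbf P}$-probability. Applying the lemma also to $\hat D$, we get, outside a negligible event,

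$$|\ln f_{\hat\mu}(X,\hat D)-\ln f_{\hat\mu}(X,D_\mu)|\le C|U(X,\hat D)-U(X,D_\mu)|\le2C\delta n .$$

For small $\delta$ and large $n$, this and (21) exclude (20). ■

We now show that the class averages of correctly classified samples are biased. By Theorem 2.1, $\tau=\lim n^{-1}\tilde{\mathbf E}U(X,D_\mu)$. Denote the limiting class frequencies by $\tilde\pi_i$ and the limiting class sums per observation by $\tilde\pi_i\mu_i^\dagger$. By (5), $\tilde\pi_i>0$.

Let $d(x)$ be the maximizing index in (5). Then $\nabla\chi=-(x-\mu_{d(x)})\chi$ almost everywhere. Integration by parts gives

$$\int(x-\mu_d)\chi\,dx=0,\qquad\int x^T(x-\mu_d)\chi\,dx=N,$$

$$\int\mu_d^T(x-\mu_d)\chi\,dx=\sum_{j<k}|\mu_j-\mu_k|\int_{H_{jk}}\chi\,d\sigma ,$$

where $H_{jk}$ is the common boundary of the regions $d=j$ and $d=k$. The last expression is positive. It is also continuous in the $z_j$, as its left side shows, and so it is bounded away from zero. Averaging over the other observations and over $t$, we obtain

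$$\sum_i\tilde\pi_i(\mu_i^\dagger-\mu_i)=0,\qquad\omega:=\sum_i\tilde\pi_i\mu_i^T(\mu_i^\dagger-\mu_i)>0,\tag{22}$$

$$\lim\frac1n\tilde{\mathbf E}\sum_t|x_t|^2=N+\sum_i\tilde\pi_i|\mu_i|^2+\omega .\tag{23}$$

**THEOREM 4.1** *Under the assumptions of this section, let $\Theta_0\subseteq\mathbb R^{NL}$ be a closed convex set with $\mu$ in its interior. Then $e_n(\hat D;\mu)\le Ce^{-cn}$ in each of the following cases:*

*a) $\hat D$ maximizes $f_{\hat\mu}(X,\cdot)$, while $\hat\mu$ maximizes $f_{\mu'}(X,\hat D)$ over $\mu'\in\Theta_0$. This covers classification maximum likelihood and every fixed point of Viterbi training.*

*b) $\hat D$ maximizes $\int_{\Theta_0}f_{\mu'}(X,\cdot)\,w(\mu')\,d\mu'$ for a fixed positive continuous prior density $w$ on $\Theta_0$.*

**Proof.** In both cases let $\hat\mu$ maximize $f_{\mu'}(X,\hat D)$ over $\Theta_0$. By Lemma 4.1, outside a negligible event $\hat\mu$ lies in any prescribed neighbourhood of the unique minimizer $\mu^*$ over $\Theta_0$ of

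$$\Psi(\mu')=\sum_i\tilde\pi_i|\mu_i'-\mu_i^\dagger|^2 .$$

The first relation in (22) says that $\mu$ minimizes $\Psi$ among its translates. The second implies $\mu\ne\mu^\dagger$. Since $\mu$ is an interior point, $\Psi(\mu^*)<\Psi(\mu)$. Thus $\mu^*$ is not a translate of $\mu$, and Lemma 4.2 proves a).

In case b), integrate over the points of $\Theta_0$ within distance $1/n$ of $\hat\mu$. For bounded $\hat\mu$ and $W\le C_1n$ this gives

$$f_{\hat\mu}(X,\hat D)\ge\int f_{\mu'}(X,\hat D)\,w\,d\mu'\ge\int f_{\mu'}(X,D_{\hat\mu})\,w\,d\mu'\ge cn^{-NL}M_{\hat\mu}(X).$$

So Lemma 4.2 applies again. ■

Consistency of the estimator does not prevent this loss. Consider the two-class chain from Corollary 3.1 of Kharin and Zhuk (1995):

$$\pi_1^o=\pi_2^o=\tfrac12,\qquad P=\begin{pmatrix}1-\epsilon&\epsilon\\ \epsilon&1-\epsilon\end{pmatrix},\qquad0<\epsilon<1,\quad\epsilon\ne\tfrac12.\tag{24}$$

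**THEOREM 4.2** *In the model (24), let $N=1$, $\Sigma=1$ and $\mu_{1,2}=\pm a$, with $a>0$ unknown. The plug-in DR has efficiency at most $Ce^{-cn}$:*

*a) for the moment estimator $\hat a=\big(n^{-1}\sum x_t^2-1\big)_+^{1/2}$, for all $a$ and $\epsilon$;*

*b) for the maximum likelihood estimator $\hat a\ge0$, if $a\ge a_0(\epsilon)$ or $|\epsilon-\frac12|\le\epsilon_0(a)$, where $a_0(\epsilon)<\infty$ and $\epsilon_0(a)>0$.*

**Proof.** By Lemma 4.1 and (23), outside a negligible event the moment estimator is close to $\sqrt{a^2+\omega}>a$. Lemma 4.2 proves a).

For b), code the classes by $\pm1$. Let $\bar d_t(a')$ be the posterior mean of $d_t^o$ under the parameter $a'$, and put $T(a')=\sum_tx_t\bar d_t(a')$. The function $T$ is nondecreasing, being the derivative of a logarithmic moment generating function.

If $\hat a>0$, then $T(\hat a)=n\hat a$. In particular $\hat a^2\le W/n$, so by Lemma 4.2 the event $|\hat a-a|>\delta$ is negligible for every $\delta>0$. The complementary event is excluded by the inequality

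$$T(a-\delta)>n(a+\delta).\tag{25}$$

It thus suffices to prove (25) for some small $\delta$, outside a set of exponentially small $\tilde{\mathbf P}$-probability.

We have $\bar d_t(a')=\tanh(a'x_t+u_t)$. Here $u_t$ is the sum of a forward and a backward term, each computed from the other observations by the recursion

$$z\mapsto\operatorname{artanh}\big((1-2\epsilon)\tanh(z+a'x)\big).$$

This map is a contraction with factor $|1-2\epsilon|$, and $|u_t|\le h_\epsilon:=|\ln((1-\epsilon)/\epsilon)|$. The density (5) is proportional to $\exp(-x^2/2+|ax+v|)$ with $|v|\le h_\epsilon$.

Let $I(a',u,v)$ be the mean of $x\tanh(a'x+u)$ under this density. Integration by parts and the substitution $y=ax$ show that $I(a,u,v)-a$ is a positive multiple of

$$\int e^{-y^2/(2a^2)}e^{|y+v|}\tanh(y+u)\big(\operatorname{sgn}(y+v)-\tanh(y+u)\big)\,dy.\tag{26}$$

The integral is positive at $u=v=0$. By continuity it is positive for all $|u|,|v|\le h_\epsilon$ when $\epsilon$ is near $1/2$.

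As $a\to\infty$, the Gaussian factor may be dropped, uniformly for bounded $u,v$, because the rest of the integrand is $O(e^{-|y|})$. Split the integral at $y=-v$ and use $1\mp\tanh s=e^{\mp s}/\cosh s$. The limit of (26) is

$$\frac{e^{v-u}+e^{u-v}}{\cosh(u-v)}=2 .$$

Thus, in either case of b), there is a small $\delta>0$ such that $I(a-\delta,u,v)\ge a+4\delta$ for all $|u|,|v|\le h_\epsilon$.

Now compute each $u_t$ using only the observations at distance at most $k$ from $t$. For a large fixed $k$, this changes $T(a-\delta)$ by at most $\delta n$ on $\{W\le C_1n\}$. Split the modified sum by the residue of $t$ modulo $k+1$, and condition on the observations outside one residue class.

Each term of that class then depends on its own $x_t$ only. By (5), given the preceding observations of the class, it has mean at least $a+4\delta$ and bounded exponential moments. By the exponential Markov inequality, the modified sum exceeds $n(a+3\delta)$ except with exponentially small probability. This proves (25). ■

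For the maximum likelihood estimator outside the two ranges in b), the question is left open.

The exponential loss persists even when a positive fraction of errors is tolerated. Let $\|D-D'\|$ be the number of positions at which $D$ and $D'$ differ.

**COROLLARY 4.1** *Under the conditions of Theorem 4.1 or Theorem 4.2, for each of the rules listed there one can find $\varrho>0$ such that*

$$\mathbf P_\mu\{\|\hat D-D^o\|\le\varrho n\}\le Ce^{-cn}Z_n(\mu).$$

**Proof.** Choose $C_2$ so large that $\mathbf P_\mu\{W>C_2n\}\le Ce^{-n}Z_n$. If $W\le C_2n$ and $\|D-\hat D\|\le\varrho n$, the Cauchy–Schwarz inequality gives

$$\ln\frac{f_\mu(X,D)}{f_\mu(X,\hat D)}\le C\sum_{t:\,d_t\ne\hat d_t}(1+|x_t|)\le C\sqrt\varrho\,n .$$

There are at most $e^{C\sqrt\varrho\,n}$ such $D$. Hence the probability in question is at most $\big(Ce^{-n}+e^{C\sqrt\varrho\,n}e_n(\hat D;\mu)\big)Z_n$. It remains to take $\varrho$ small. ■

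Thus these rules are exponentially less likely to classify all but $\varrho n$ observations correctly than the DR (15) is to classify all of them.
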